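\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\free}{\mathrm{free}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\diag}{diag}

\title{Universality of the Stability Frontier\\ in Reservoir Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservoir is a recurrent network whose random weights are drawn once and reused at every step. To be useful, it must forget its initial state. Dong, Börve, Rafayelyan and Unser located the frontier between stability and chaos for the recurrent kernel, the infinite-size limit of a Gaussian reservoir. Actual reservoirs are finite, run for arbitrarily long times, and often have uniform, binary or sparse weights. We prove that the kernel frontier governs them too. Take any centered weight distribution with a finite fourth moment and any smooth bounded activation. If the kernel is exponentially stable, then with high probability a large finite reservoir forgets a random initialization at the kernel rate, for all times and all input sequences at once. Neither the region nor the rate can be improved. If the weights only have a finite variance, or are sparse with a degree that diverges arbitrarily slowly, the reservoir still converges to its kernel uniformly in time throughout this region. The distribution of the input weights, by contrast, changes the frontier.
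\end{abstract}

\section{Introduction}

Reservoir computing (RC) processes a time series with a large recurrent network that is generated at random and never trained. Only a linear readout is fitted. This makes sense if the state of the network is eventually determined by the inputs and not by the initialization, a requirement known as the Echo-State Property \cite{jaeger}. It holds when every update is a contraction. That condition is very conservative, because it ignores the stabilizing effect of an input that saturates the neurons.

Mean-field theory accounts for this effect \cite{scs,molgedey,massar,wainrib}. One formulation replaces the reservoir by its infinite-size limit, the recurrent kernel (RK) \cite{hermans,dong20}. The main result of Dong, Börve, Rafayelyan and Unser \cite[Prop.~1]{dong22} is the exact frontier between stability and chaos for the RK of a Gaussian reservoir with erf activation. They ask for convergence proofs that would carry it over to RC, and for other activations such as tanh.

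Two obstacles separate this result from the reservoirs used in practice. First, the RK sends the size $N$ to infinity before the time $t$, whereas the Echo-State Property concerns $t\to\infty$ at fixed $N$. The convergence theorem of \cite{dong20} moreover redraws the weights at each step. Second, practical weights are often not Gaussian. Convergence of sparse reservoirs has been observed numerically over short times \cite{dinverno}. For noisy networks with sub-Gaussian weights, the mean-field limit is known to be independent of the weight distribution on bounded time intervals \cite{moynot,touboul}. Related results cover general first-order iterations \cite{han24} and the long-time behavior of gradient descent in statistical models \cite{han25}. To our knowledge, none of them gives the input-dependent frontier of a finite non-Gaussian reservoir over an infinite horizon.

This paper removes both obstacles. We show that a single number $\Lambda$, computed from the RK, is the forgetting rate of large finite reservoirs for every weight distribution with four moments. Under Lindeberg's condition alone, where the norm of the weight matrix may diverge, $\Lambda<1$ gives convergence to the RK uniformly in time. We also show that stability from every initial state holds either for all distributions with four moments or for none.

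The proof compares two weight distributions over all bounded states simultaneously, including states that depend on the weights. This comparison uses Lindeberg's replacement method on a smoothed maximum, as in \cite{carmona,korada,oymak}, and the viewpoint of action convergence \cite{backhausz}. It does not see perturbations concentrated on a few neurons, which we control by deleting rows of the weight matrix. The Gaussian case rests on the conditioning technique of \cite{bolthausen,bayati} and on intrinsic freeness \cite{bbvh}. The idea of joining a finite-time limit to a local contraction estimate was used for message passing in \cite{celentano}.

Section II defines the models and the rate $\Lambda$. Section III states the results and computes the frontier in examples, and Section IV discusses their limits. All proofs are in the appendices.

\section{Theoretical Background}

\subsection{Reservoir Computing}

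\subsubsection{Definition}

On $\R^N$ we use the scalar product $\langle x,y\rangle=N^{-1}\sum_jx_jy_j$ and its norm $\|x\|$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the usual Frobenius norm. The reservoir evolves by
\begin{equation}
x^{t+1}=F_{u^t}(x^t),\qquad F_u(x)=f(Wx+W_iu).
\end{equation}
This is the model of \cite{dong22}, whose state is $x/\sqrt N$ and whose internal matrix is $\sqrt N W$.

The activation $f$ is nonconstant, satisfies $|f|\le1$, and has three bounded continuous derivatives. The inputs $u^t$ range over a compact set $U\subset\R^d$, with $d$ fixed. The rows of $W_i$ are independent copies of a vector $\omega$ with $\E|\omega|^2<\infty$. The matrix $W$ is independent of $W_i$. Its entries are independent and centered, with variance $\sigma_r^2/N$, where $\sigma_r>0$. We consider two classes of weights.
\begin{itemize}
\item[(W2)] For every $\eta>0$,
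\[
\frac1N\sum_{j,k}\E\big[W_{jk}^2\mathbf 1_{|W_{jk}|>\eta}\big]\to0 .
\]
\item[(W4)] The variables $\sqrt NW_{jk}$ have a common law, which does not depend on $N$ and has a finite fourth moment.
\end{itemize}
Class (W4) contains Gaussian, uniform and binary weights, and their dilutions at any fixed density. Class (W2) contains every fixed law with finite variance. It also contains the sparse matrices obtained by keeping each such entry with probability $k_N/N$ and rescaling, for any $k_N\to\infty$.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$.

\subsubsection{Stability}

A pair of initial states $(z_1,z_2)$ is \emph{generic} if it is independent of the weights and the pairs $(z_{1,j},z_{2,j})$ are i.i.d., with a fixed law satisfying $\E z_{a,j}^2\le1$ for $a=1,2$. The stability test of \cite{dong22} uses two independent standard Gaussian states, which form a generic pair.

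For two trajectories with the same inputs, let $L^t=\|x_1^t-x_2^t\|^2$. Given $0<\rho<1$, consider the bound
\begin{equation}\label{eq:stable}
L^t\le C\rho^tL^0\quad\text{for all $t\ge0$ and all input sequences.}
\end{equation}
The reservoir is \emph{stable at rate $\rho$} if there is a constant $C$ such that, for each generic pair, \eqref{eq:stable} holds w.h.p. It is \emph{globally stable at rate $\rho$} if there is $C$ such that, w.h.p., \eqref{eq:stable} holds for all pairs in $\R^N$. We omit the rate when the property holds for some $\rho<1$.

\subsection{Recurrent Kernels}

\subsubsection{Definition}

Consider two trajectories with possibly different inputs $u_1^t,u_2^t$, and let $G_N^t=(\langle x_a^t,x_b^t\rangle)_{a,b\le2}$ be their Gram matrix. The RK starts from $G^0_{ab}=\E z_{a,j}z_{b,j}$ and is updated by
\begin{equation}\label{eq:rk}
G^{t+1}_{ab}=\E\big[f(g_a+\omega\cdot u_a^t)\,f(g_b+\omega\cdot u_b^t)\big],
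\end{equation}
where $(g_1,g_2)\sim\mathcal N(0,\sigma_r^2G^t)$ is independent of $\omega$. For $f=\erf$ and Gaussian $\omega$, this is the arcsine recursion of \cite{dong22}.

\subsubsection{Stability}

For equal inputs, the kernel counterpart of $L^t$ is $\LL^t=G^t_{11}+G^t_{22}-2G^t_{12}$. Put
\begin{equation}
\alpha_t=\sup\frac{\LL^t}{\LL^0},\qquad \Lambda=\lim_{t\to\infty}\alpha_t^{1/t}.
\end{equation}
The supremum runs over all inputs and all positive semidefinite $G^0$ with diagonal at most one and $\LL^0>0$. The limit exists because $\alpha_{s+t}\le\alpha_s\alpha_t$. The rate $\Lambda$ depends on the law of $W$ only through $\sigma_r$.

\section{Results}

\subsection{Convergence of RC towards RK}

\begin{theorem}\label{prop:conv}
Assume \textnormal{(W2)} and take a generic pair. For every fixed $n$,
\begin{equation}\label{eq:conv}
\sup_{u_1,u_2}\ \sup_{t< n}\ \|G_N^t-G^t\|\to0\quad\text{in probability,}
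\end{equation}
where $u_1,u_2$ range over all input sequences. If $\Lambda<1$, then \eqref{eq:conv} also holds with $n=\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:conv}. The supremum is inside the probability, so the inputs may be chosen with knowledge of the weights. This covers outputs that are fed back as inputs, provided they stay in $U$. When $\Lambda<1$, it follows that $\sup_u\limsup_tL^t\to0$ in probability, even for very sparse reservoirs.

\subsection{Stability of finite reservoirs}

Proposition~\ref{prop:conv} leaves room for a small distance that persists forever at fixed $N$. With four moments this does not happen. The following is our main result, proved in Appendix~\ref{app:exact}.

\begin{theorem}\label{prop:main}
Assume \textnormal{(W4)}.
\begin{itemize}
\item If $\Lambda<\rho<1$, the reservoir is stable at rate $\rho$. More precisely, there are $C,r_0>0$ such that, for each generic pair, w.h.p., \eqref{eq:stable} holds for any two initial states within distance $r_0$ of $\{z_1,z_2\}$.
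\item If $\rho<\Lambda$, the reservoir is not stable at rate $\rho$.
\end{itemize}
In particular, the reservoir is stable if and only if $\Lambda<1$.
\end{theorem}

The moment condition is nearly necessary for the bound on a neighborhood. Suppose that the law $\xi$ of $\sqrt NW_{jk}$ satisfies $y^4\,\mathbb P(|\xi|>y)\to\infty$. Then the largest entry in any prescribed positive fraction of the rows of $W$ diverges in probability. For $f=\erf$, so does the norm of the Jacobian of $F_u$ at $0$, and the bound fails near $0$ at $t=1$.

Arbitrary initial states are also insensitive to the weight distribution.

\begin{theorem}\label{prop:global}
Fix $f$, $U$, $\sigma_r$ and the law of $\omega$. If the reservoir is globally stable for one law in \textnormal{(W4)}, then $\Lambda<1$, and it is globally stable at every rate $\rho\in(\Lambda,1)$ for every law in \textnormal{(W4)}.
\end{theorem}

\subsection{Erf and tanh activation functions}

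For sigmoids, $\Lambda$ reduces to the familiar mean-field expression \cite{molgedey,massar}. Below, $Z$ is a standard Gaussian variable. The computations are in Appendix~\ref{app:rk}.

\begin{theorem}\label{prop:erf}
Let $f$ be odd, with $f'$ nonnegative and nonincreasing on $[0,\infty)$. Let $\omega\sim\mathcal N(0,\sigma_i^2\Id)$ and $\min_{u\in U}|u|=1$. Then
\begin{equation}
\Lambda=\sigma_r^2\,\E f'(\sqrt{\nu_*}Z)^2,
\end{equation}
where $\nu_*$ is the smallest solution of $\nu=\sigma_i^2+\sigma_r^2\,\E f(\sqrt\nu Z)^2$.

For $f=\erf$ and any law in \textnormal{(W4)}, the reservoir is stable if and only if $\sigma_r<\sqrt\pi/2$ or
\begin{equation}\label{eq:frontier}
\sigma_i^2>\frac{4\sigma_r^4}{\pi^2}-\frac14-\frac{2\sigma_r^2}{\pi}\arcsin\frac{16\sigma_r^4-\pi^2}{16\sigma_r^4+\pi^2}.
\end{equation}
\end{theorem}

Eq.~\eqref{eq:frontier} is the frontier derived in \cite[App.~B]{dong22}. The statement printed there has two misprints: $\sigma_i$ for $\sigma_i^2$, and $4\sigma_r^2/\pi$ for the first term. On the frontier itself $\Lambda=1$, so there is no exponential stability.

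For example, $\sigma_r=\sigma_i=2$ satisfies \eqref{eq:frontier}. A large erf reservoir with weights $\pm2/\sqrt N$ is thus stable at this input strength, although $\|f'\|_\infty\|W\|\approx4.5$.

\subsection{Binary input weights}

Each neuron receives only $d$ input weights, so their distribution is not averaged out.

\begin{theorem}\label{prop:binary}
Let $f=\erf$, $U=\{-1,1\}$ and $\omega=\pm\sigma_i$, where $\sigma_i=c\,\sigma_r\sqrt{\log\sigma_r}$ and $c>0$. Then $\Lambda=\sigma_r^{1-c^2/2+o(1)}$ as $\sigma_r\to\infty$.
\end{theorem}

At large gain, binary input weights therefore stabilize the reservoir at the scale $\sigma_i\sim\sigma_r\sqrt{2\log\sigma_r}$. By \eqref{eq:frontier}, Gaussian ones require $\sigma_i\sim2\sigma_r^2/\pi$.

\section{Discussion}

The frontier computed from the RK is that of large finite reservoirs with reused weights, over an infinite horizon. For tuning, the internal weights matter only through their variance, while the input weights matter through their distribution.

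Several questions are not settled here. Under (W2) alone we prove that the long-time distance is small, not that it is zero. Proposition~\ref{prop:global} reduces global stability to the Gaussian case, but does not assert that it holds whenever $\Lambda<1$. For $\Lambda\ge1$ we exclude exponential forgetting with constants independent of $N$, but not synchronization after a time that grows with $N$. Finally, the proofs give no practical bound on the required size, and they do not cover the sign and ReLU activations.

\appendices

\section{Technical results for the recurrent kernel}\label{app:rk}

\subsection{Study of $\alpha_t$}

Let $\HH$ be the space of square-summable sequences, and let $Z_1,Z_2,\dots$ be i.i.d.\ standard Gaussians independent of $\omega$. For $x\in\HH$, set
\[
\Psi_u(x)=f\Big(\sigma_r\sum_kx_kZ_k+\omega\cdot u\Big).
\]
This variable lies in a separable $L^2$ space, which we identify isometrically with $\HH$. Then $\Psi_u$ maps the unit ball into itself and transforms Gram matrices by \eqref{eq:rk}. So the RK is the Gram matrix of two trajectories of $\Psi$. Moreover, $\sqrt{\alpha_t}$ is the supremum of the Lipschitz constants on the unit ball of the compositions of $t$ maps $\Psi_u$.

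Since $f''$ is bounded and Gaussian fourth moments are finite, $\Psi_u$ is continuously differentiable, with derivative $v\mapsto\sigma_rf'(\cdot)\sum_kv_kZ_k$. Follow a point $x^t$ and a tangent vector $v^t$, and put
\[
q_t=\|x^t\|^2,\qquad p_t=\langle x^t,v^t\rangle,\qquad \ell_t=\|v^t\|^2 .
\]
With $h_t=\sigma_r\sqrt{q_t}Z+\omega\cdot u^t$, we have $q_{t+1}=\E f(h_t)^2$. Gaussian integration by parts gives
\begin{equation}\label{eq:tangent}
p_{t+1}=\kappa_tp_t,\qquad \ell_{t+1}=\chi_t\ell_t+\gamma_tp_t^2,
\end{equation}
where
\begin{gather*}
\chi_t=\sigma_r^2\,\E f'(h_t)^2,\qquad \kappa_t=\sigma_r^2\,\E(ff')'(h_t),\\
\gamma_t=\sigma_r^4\,\E(f'^2)''(h_t)=2\,\partial\chi_t/\partial q_t .
\end{gather*}
As the ball is convex,
\begin{equation}\label{eq:alpha}
\alpha_t=\sup\{\ell_t:\ \ell_0=1,\ p_0^2\le q_0\le1,\ u^0,u^1,\ldots\in U\}.
\end{equation}
Starting at time $s$ with $p_s=0$ shows that
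\begin{equation}\label{eq:chi}
\chi_s\cdots\chi_{t-1}\le\alpha_{t-s}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:erf}}

Here $h_t$ is Gaussian with variance $\nu_t=\sigma_r^2q_t+\sigma_i^2|u^t|^2$. The function $H(\nu)=\E f(\sqrt\nu Z)^2$ is nondecreasing, and $\E f'(\sqrt\nu Z)^2$ is nonincreasing. Hence $\gamma_t\le0$ and $\alpha_t=\sup\chi_0\cdots\chi_{t-1}$. The choice $q_0=0$, $|u^t|=1$ minimizes all the $\nu_t$ at once, and then $\nu_t\uparrow\nu_*$. This gives $\Lambda$.

For erf, we have
\begin{gather*}
H(\nu)=\frac2\pi\arcsin\frac{2\nu}{1+2\nu},\\
\E f'(\sqrt\nu Z)^2=\frac4{\pi\sqrt{1+4\nu}} .
\end{gather*}
So $\Lambda<1$ means $\nu_*>\nu_c:=4\sigma_r^4/\pi^2-1/4$. This is automatic if $\sigma_r<\sqrt\pi/2$. Otherwise $\nu_c\ge0$, and the right side of \eqref{eq:frontier} equals $\nu_c-\sigma_r^2H(\nu_c)$.

If $\sigma_i>0$, the concave function $\sigma_i^2+\sigma_r^2H(\nu)-\nu$ is positive exactly on $[0,\nu_*)$, so $\nu_*>\nu_c$ is equivalent to \eqref{eq:frontier}. If $\sigma_i=0$, both conditions fail: $\nu_*=0$, and $\sigma_r^2H(\nu_c)\le\nu_c$ by the Gaussian Poincaré inequality. Proposition~\ref{prop:main} concludes the proof.

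\subsection{Proof of Proposition~\ref{prop:binary}}

Let $y_t=\sigma_i^2/(1+4\sigma_r^2q_t)$. A Gaussian integral and its derivative in $q_t$ give
\[
\chi_t=\frac{4\sigma_r^2}{\pi\sigma_i}\sqrt{y_t}\,e^{-2y_t},\qquad q_t\gamma_t\le4y_t\chi_t .
\]
We always have $y_t\ge(c^2/4+o(1))\log\sigma_r$. By \eqref{eq:alpha},
\[
\Lambda\le\alpha_1\le\sup_{q_0}\,(1+4y_0)\chi_0=\sigma_r^{1-c^2/2+o(1)}.
\]
Since $\sigma_i/\sigma_r\to\infty$, we have $q_t=1-o(1)$ uniformly in $t\ge1$. Then $\chi_t=\sigma_r^{1-c^2/2+o(1)}$, and \eqref{eq:chi} gives the lower bound.

\section{Transfer between weight distributions}\label{app:transfer}

From now on, $o(1)$ denotes a quantity that tends to zero in probability as $N\to\infty$, all other parameters being fixed. Under (W4), $\|W\|\to2\sigma_r$ in probability \cite{ybk}. In that case we work on the event $\|W\|\le3\sigma_r$, where $F_u$ is Lipschitz with constant $\mu=3\sigma_r\|f'\|_\infty$. In all cases we work on the event $\|W_i\|_F^2\le(1+\E|\omega|^2)N$, where $u\mapsto W_iu$ is Lipschitz uniformly in $N$.

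\begin{lemma}\label{lem:range}
Let $W,W'$ satisfy \textnormal{(W2)} with the same $\sigma_r$. Fix $m,k,R$. Let $\phi_j:[-R,R]^m\times\R^m\to\R^k$ be deterministic, and bounded and Lipschitz uniformly in $j$ and $N$. For $X\in[-R,R]^{N\times m}$ with rows $X_j$, put
\[
\Gamma_W(X)=\frac1N\sum_j\phi_j\big(X_j,(WX)_j\big).
\]
The Hausdorff distance between the ranges of $\Gamma_W$ and $\Gamma_{W'}$ tends to zero in probability, at a speed that depends on the $\phi_j$ only through their bounds.
\end{lemma}

\begin{proof}
Let $\psi:\R^k\to\R$ be $1$-Lipschitz and $V(W)=\max_X\psi(\Gamma_W(X))$. It suffices to prove $V(W)-V(W')=o(1)$. Indeed, both ranges lie in a fixed ball, and we can take $\psi=-|\cdot-y|$ for each $y$ in a finite net of that ball.

Changing one row of $W$ changes $V$ by $O(1/N)$. By the Efron--Stein inequality, $V$ has variance $O(1/N)$, so we only need to compare means. Fix $\varepsilon>0$. We make three approximations, each of which changes the mean by $O(\varepsilon)$.

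First, we mollify $\psi$, and $\phi_j$ in its second argument, so that their derivatives of orders one to three are bounded.

Second, we restrict the entries of $X$ to a grid of mesh at most $\varepsilon$ containing $\pm R$. To justify this, round the entries of $X$ independently and without bias to adjacent grid points. The result $\hat X$ satisfies, on average over the rounding,
\[
\E\|W(\hat X-X)\|_F^2\le m\varepsilon^2\|W\|_F^2 .
\]
So the restriction costs $O(\varepsilon)(1+\|W\|_F/\sqrt N)$, and $\E\|W\|_F^2=\sigma_r^2N$. No bound on $\|W\|$ is used.

Third, we replace the maximum over the grid by
\[
V_\beta=\frac1{\beta N}\log\sum_X\exp\big(\beta N\psi(\Gamma_W(X))\big).
\]
The error is at most $m\log(2R/\varepsilon+2)/\beta$, which is below $\varepsilon$ for a fixed large $\beta$.

An entry $W_{jl}$ enters $\Gamma_W(X)$ only through its $j$-th term, multiplied by the bounded row $X_l$. The first three derivatives of $N\psi(\Gamma_W(X))$ in $W_{jl}$ are thus $O(1)$, and those of $V_\beta$ are $O(1/N)$, uniformly in $W$. Now replace the entries of $W$ by those of an independent copy of $W'$, one at a time, and expand to second order around the value zero. The first two moments match, and the remainder at the value $w$ is $O(1/N)\min(w^2,|w|^3)$. For every $\eta>0$, the remainders for $W$ have total mean at most a constant times
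\[
\eta\sigma_r^2+\frac1N\sum_{j,l}\E\big[W_{jl}^2\mathbf 1_{|W_{jl}|>\eta}\big],
\]
and likewise for $W'$. Let $N\to\infty$, then $\eta\to0$, then $\varepsilon\to0$.
\end{proof}

Let $\cl_R$ clip each coordinate to $[-R,R]$. A \emph{configuration} consists of a fixed number of inputs and a fixed number of vectors, whose entries are bounded by a fixed constant. We prescribe finitely many relations among them, of the forms
\begin{gather*}
x'=f(Wx+W_iu),\qquad x=z,\\
v'=\diag\big(f'(Wx+W_iu)\big)\cl_R(Wv),
\end{gather*}
where $z$ is a given vector with bounded entries, independent of $W$ and $W'$. The relations need not hold. The \emph{defect} of a relation is the norm of the difference of its two sides.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $W,W'$ satisfy \textnormal{(W2)} with the same $\sigma_r$, and use the same $W_i$ for both. Every configuration for $W$ has a counterpart for $W'$ with the same inputs, whose scalar products and defects are the same up to $o(1)$. The error is uniform over configurations.
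\end{lemma}

\begin{proof}
Condition on $W_i$ and the given vectors. For fixed inputs, apply Lemma~\ref{lem:range} with $\Gamma$ listing the scalar products and the squared defects. The defects are Lipschitz in the inputs with a constant that does not involve $W$, so a finite net of inputs suffices.
\end{proof}

We always apply this with $W'$ in class (W4). The relations for $W'$ are then Lipschitz, so a finite trajectory with defects $o(1)$ is within $o(1)$ of an exact one.

\section{Technical results for Gaussian weights}\label{app:gauss}

\subsection{A criterion for local contraction}

In this subsection $W$ is any matrix in class (W4), and $\Lambda<1$. For a deterministic input sequence, let $x^t$ be the trajectory from $x^0=0$, and put
\begin{gather*}
D_t=\diag\big(f'(Wx^t+W_iu^t)\big),\qquad J_t=D_tW,\\
M_{t,s}=J_{t-1}\cdots J_s,\qquad M_{s,s}=\Id .
\end{gather*}
Let $\Pi_I$ be the projection on the coordinates in $I$. Two diagonal matrices are \emph{$\delta$-close} if their diagonals, as vectors, are within distance $\delta$.

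Below, $\lambda$ is any number in $(\sqrt\Lambda,1)$. Constants $C$ may depend on $\lambda$ and on the model, and constants $C_T$ also on $T$. Consider four properties.
\begin{itemize}
\item[(P1)] For each input sequence and $s\le t$, w.h.p.\ $\|M_{t,s}\|\le C\lambda^{t-s}$.
\item[(P2)] For all $T$ and $\eta>0$ there is $\delta>0$ such that, for each input sequence and $s\le t\le s+T$, w.h.p.
\[
\max_{|I|\le\delta N}\|\Pi_IWM_{t,s}\Pi_I\|\le\eta .
\]
\item[(P3)] For all $T$ there is $\delta>0$ such that, for each input sequence and $s\le t\le s+T$, w.h.p.
\[
\|D'_{t-1}W\cdots D'_sW\|\le C\lambda^{t-s}
\]
for all diagonal $D'_n$ that are $\delta$-close to $D_n$ and satisfy $\|D'_n\|\le\|f'\|_\infty$.
\item[(P4)] For all $T$ there is $r>0$ such that, for each $S$, the following holds w.h.p. For all inputs and all $n\le T$, the map $F_{u^{S+n-1}}\circ\dots\circ F_{u^S}$ is $C\lambda^n$-Lipschitz on the ball of radius $r$ around $x^S$.
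\end{itemize}
It is essential that $\delta$ and $r$ do not depend on the starting times $s$ and $S$.

\begin{lemma}\label{lem:robust}
If \textnormal{(P1)} holds for all $\lambda$ and \textnormal{(P2)} holds, then \textnormal{(P3)} and \textnormal{(P4)} hold for all $\lambda$.
\end{lemma}

\begin{proof}
Let $I$ be the set of coordinates where some $D'_n-D_n$ exceeds $\sqrt\delta$ in absolute value. Then $|I|\le T\delta N$. Up to an error $C_T\sqrt\delta$, we may replace $D'_n$ by $D_n+E_n$, where $E_n=\Pi_I(D'_n-D_n)$. Expand the product.

By (P1) with some $\lambda'\in(\sqrt\Lambda,\lambda)$, the terms with at most one factor $E_n$ contribute at most $C(t-s+1)(\lambda')^{t-s}\le C\lambda^{t-s}$. Every other term contains a factor $\Pi_IWM_{n',n+1}\Pi_I$. By (P2), these terms contribute at most $C_T\eta$ when $\delta$ is small. Choosing $\eta$ and then $\delta$ so that $C_T(\eta+\sqrt\delta)\le\lambda^T$ proves (P3).

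For (P4), choose $r$, depending only on $T$ and $\delta$, such that moving $x^S$ by at most $r$ keeps the next $T$ matrices $D_n$ $\delta/2$-close. Choose a finite net of $U^{S+T}$, independent of $N$, such that moving the inputs to the net also keeps them $\delta/2$-close. Then (P3), applied at the points of the net, bounds the Jacobians on the whole ball for all inputs.
\end{proof}

\subsection{Gaussian conditioning}

For the rest of this appendix, $W$ is Gaussian. We recall the technique of \cite{bolthausen,bayati}. Let $y_1,\dots,y_m$ be \emph{queries}: each $y_k$ is a function of $W_i$, the initial states, and $Wy_1,\dots,Wy_{k-1}$. Gram--Schmidt orthonormalization gives $e_1,\dots,e_m$. If $y_k$ is already in the previous span, we pick any new direction $e_k$ by a measurable rule.

By rotational invariance and induction, the vectors $g_k=We_k$ have i.i.d.\ $\mathcal N(0,\sigma_r^2)$ entries, independent of $W_i$ and the initial states. Conditionally on all these data, $W$ has the law of
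\begin{equation}\label{eq:cond}
WP+\tilde WQ .
\end{equation}
Here $P$ projects on the span of the $e_k$, $Q=\Id-P$, and $\tilde W$ is an independent copy of $W$.

For $x$ in the range of $P$ we have $Wx=\sum_k\langle x,e_k\rangle g_k$. The law of large numbers is uniform for functions that are continuous in a compact parameter and have an integrable envelope. We apply it to the i.i.d.\ rows of $(g_1,\dots,g_m,W_i)$, with the coefficients $\langle x,e_k\rangle$ as parameters. This has two consequences.

First, take as queries the states of finitely many trajectories of fixed length, started from generic states at possibly different times. Then
\begin{equation}\label{eq:se}
\text{their Gram matrices obey \eqref{eq:rk} up to $o(1)$.}
\end{equation}
By a finite net, this is uniform in the inputs. It holds for any value of $\Lambda$.

Second, take as queries the states $x^0=0,\dots,x^t$. Then, for $n<t$, we have $\|x^n\|^2=q_n+o(1)$ and $\sigma_r^2N^{-1}\Tr D_n^2=\chi_n+o(1)$. Moreover, uniformly over $v$ in the range of $P$ with $\|v\|$ bounded,
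\begin{equation}\label{eq:lln}
\begin{aligned}
\langle x^{n+1},J_nv\rangle&=\kappa_n\langle x^n,v\rangle+o(1),\\
\|J_nv\|^2&=\chi_n\|v\|^2+\gamma_n\langle x^n,v\rangle^2+o(1).
\end{aligned}
\end{equation}

\subsection{Products with deterministic matrices}

We use the following consequence of \cite[Thm.~2.1]{bbvh}. Let $X=A_0+\sum_k\xi_kA_k$, with self-adjoint $m\times m$ matrices $A_k$ and i.i.d.\ standard Gaussians $\xi_k$. Let $X_\free=A_0\otimes1+\sum_kA_k\otimes s_k$, where $(s_k)$ is a free semicircular family. Put
\[
\bar\sigma^2=\Big\|\sum_{k\ge1}A_k^2\Big\|,\qquad
\bar v^2=\sup_{\|M\|_F\le1}\sum_{k\ge1}|\Tr A_kM|^2 .
\]
With probability at least $1-e^{-y^2}$, the spectrum of $X$ lies within a universal constant times $\sqrt{\bar v\bar\sigma}(\log m)^{3/4}+\bar vy$ of the spectrum of $X_\free$.

\begin{lemma}\label{lem:free}
Fix $n$. Let $K_1,\dots,K_n$ be deterministic real matrices with $\|K_s\|\le c$, and let $\tau_s=\sigma_r\|K_s\|_F/\sqrt N$. Suppose that every product of $k$ consecutive $\tau_s$ is at most $c\lambda^k$. Then
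\[
\|K_nW\cdots K_1W\|\le C(n+1)^2\lambda^n
\]
with probability tending to one uniformly in the $K_s$. The constant $C$ depends only on $c,\sigma_r,\lambda$.
\end{lemma}

\begin{proof}
A free semicircular family can be written as $s_{jl}=a_{jl}+a_{jl}^*$, with creation operators satisfying $a_{jl}^*a_{j'l'}=\delta_{jj'}\delta_{ll'}$ \cite[Lecture~7]{nica}. With matrix units $E_{jl}$, we get $W_\free=A+B$, where
\[
A=\frac{\sigma_r}{\sqrt N}\sum E_{jl}\otimes a_{jl},\quad
B=\frac{\sigma_r}{\sqrt N}\sum E_{jl}\otimes a_{jl}^* .
\]
For a deterministic matrix $K$, direct multiplication gives
\[
A^*KA=BKB^*=\frac{\sigma_r^2\Tr K}N\,\Id,\quad BKA=\frac{\sigma_r^2}NK^\top .
\]
Hence $\|K_sA\|=\|BK_s\|=\tau_s$ and $\|B\|=\sigma_r$.

As in the usual proof of Haagerup-type inequalities, expand a product of $k$ consecutive factors $K_s(A+B)$. Words containing some $BK_sA$ have norm $O(1/N)$. In the other $k+1$ words, all letters $A$ are to the left of all letters $B$. Each of these is a product of factors $K_sA$, followed, if a $B$ occurs, by one $K_s$, by factors $BK_s$, and by one $B$. Its norm is at most $C\lambda^k$.

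Let $Y$ have $(n+1)\times(n+1)$ blocks, with $\Id$ on the diagonal and $-K_sW/\lambda$ on the subdiagonal. Its inverse is a finite geometric series, whose corner block is $\lambda^{-n}K_nW\cdots K_1W$. The bound above gives $\|Y_\free^{-1}\|\le C(n+1)^2$ for large $N$. The self-adjoint dilation of $Y$ has $\bar\sigma=O(1)$. It has $\bar v=O(N^{-1/2})$, because $\sum_s\Tr(M_sK_sW)$ has variance $\sigma_r^2N^{-1}\|\sum_sM_sK_s\|_F^2$ for any matrices $M_s$. The cited theorem thus bounds the least singular value of $Y$ from below, and $\|Y^{-1}\|\le2C(n+1)^2$ w.h.p.
\end{proof}

\subsection{Study of the Jacobian}

\begin{lemma}\label{lem:gauss}
If $\Lambda<1$, Gaussian weights satisfy \textnormal{(P1)--(P4)}.
\end{lemma}

\begin{proof}
\emph{(P1).} Query $x^0,\dots,x^t$. By \eqref{eq:cond}, we may write $J_n=J_n'+J_n''$, with $J'_n=J_nP$ and $J''_n=D_n\tilde WQ$. Expand $M_{t,s}$ into words in $J'$ and $J''$.

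A word in which a run of letters $J''$ lies between two letters $J'$ has norm $o(1)$. Indeed, it contains a factor $PJ''_{n'}\cdots J''_{n+1}J_nP$. This has bounded rank, and its entries in the basis $(e_k)$ are
\[
\langle D_{n'}e_k,\ \tilde WQ\cdots D_{n+1}\tilde WQD_ng_l\rangle .
\]
Apply Gaussian conditioning to $\tilde W$. The right vector is a combination, with bounded coefficients, of boundedly many Gaussian vectors independent of the left one. So each entry is $o(1)$.

At most $(t-s+1)^2$ words remain. Each is a run of $J''$, a run of $J'$, and a run of $J''$, any of which may be empty. A run of $k$ letters $J''$ has norm at most $C(k+1)^2\lambda^k$. This follows from \eqref{eq:chi} and Lemma~\ref{lem:free}, applied conditionally with matrices $K$ of the form $QD_n$ or $D_n$.

For a run of $k$ letters $J'$ acting on a unit vector $v$, start from $Pv$ and iterate $v_{n+1}=PJ_nv_n$. The projection does not increase the norm and preserves the scalar product with $x^{n+1}$. By \eqref{eq:lln}, the quantities $\langle x^n,v_n\rangle$ and $\|v_n\|^2$ therefore satisfy \eqref{eq:tangent} up to $o(1)$, with $\le$ in the second equation. Since $\chi_n\ge0$, Eq.~\eqref{eq:alpha} bounds the squared norm of the run by $\alpha_k+o(1)\le C\lambda^{2k}$.

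So $\|M_{t,s}\|$ is at most $\lambda^{t-s}$ times a fixed polynomial in $t-s$. Using a smaller $\lambda$ absorbs the polynomial.

\emph{(P2).} Fix $I$ and unit vectors $w,w'$ supported on $I$. Query $x^0,\dots,x^t$ and then $M_{s,s}w,\dots,M_{t,s}w$, which makes $m$ queries in all. Then $WM_{t,s}w=\sum_kc_kg_k$ with $\sum_kc_k^2\le C_T$. The variables $\langle w',g_k\rangle$ are i.i.d.\ $\mathcal N(0,\sigma_r^2/N)$. The Cauchy--Schwarz inequality and a chi-square tail bound show that
\[
|\langle w',WM_{t,s}w\rangle|>\eta/2\quad\text{and}\quad\|W\|\le3\sigma_r
\]
has probability at most $2^{m/2}\exp(-N\eta^2/C_T)$. Take a union bound over the sets $I$ of size $\lfloor\delta N\rfloor$ and over $w,w'$ in $1/4$-nets of their unit spheres. There are at most $(81e/\delta)^{\delta N}$ choices, and the operator norm is at most twice the maximum over the nets. A small $\delta$ depending only on $T$ and $\eta$ therefore suffices.

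Lemma~\ref{lem:robust} gives (P3) and (P4).
\end{proof}

\section{Convergence of RC towards RK}\label{app:conv}

Here $W$ only satisfies (W2). An \emph{$\varepsilon$-orbit} is a sequence with $\|x^{t+1}-F_{u^t}(x^t)\|\le\varepsilon$ and $x^{t+1}\in[-1,1]^N$ for all $t\ge0$. Its inputs are arbitrary.

\subsection{Bounded times}

\begin{lemma}\label{lem:finite}
For all $n$ and $\theta>0$ there is $\varepsilon>0$ such that the following holds w.h.p.\ for each generic pair. Any two $\varepsilon$-orbits from $z_1,z_2$ have Gram matrices within $\theta$ of the RK at all times $t\le n$.
\end{lemma}

\begin{proof}
For Gaussian weights this follows from \eqref{eq:se} and the Lipschitz bound on $F_u$. For small $\varepsilon$, the error is at most $\theta/2$ even if the defects, and the distances of the starting points to $z_1,z_2$, are as large as $3\varepsilon$.

For general weights and $z\in\{z_1,z_2\}$, independence gives
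\[
\E\|W(z-\cl_Rz)\|^2=\sigma_r^2\,\E\|z-\cl_Rz\|^2 .
\]
This does not depend on $N$ and vanishes as $R\to\infty$. Outside an event of arbitrarily small probability, clipping at a fixed large $R$ thus moves $z$ by at most $\varepsilon$ and turns every $\varepsilon$-orbit from $z$ into a $2\varepsilon$-orbit from $\cl_Rz$. Apply Lemma~\ref{lem:transfer} with $W'$ Gaussian to treat $1\le t\le n$. Time $t=0$ is the law of large numbers.
\end{proof}

\subsection{Unbounded times}

Given $S$ and $t\ge S$, let $\bar x^t$ be the state reached at time $t$ when the reservoir is started from $0$ at time $t-S$. It depends only on the last $S$ inputs.

\begin{lemma}\label{lem:tube}
Let $\Lambda<1$. For every $\theta>0$ and every large enough $S$ there is $\varepsilon>0$ such that the following holds w.h.p.\ for each generic $z$. Every $\varepsilon$-orbit from $z$ satisfies $\|x^t-\bar x^t\|\le\theta$ for all $t\ge S$.
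\end{lemma}

\begin{proof}
Start with Gaussian weights. In (P4), take $C\ge1$, choose $T$ with $C\lambda^T\le1/4$, and let $r$ be the corresponding radius. Let $y^t$ be the trajectory from $y^0=0$, so that $y^S=\bar x^S$. The states $y^{S+n}$ and $\bar x^{S+n}$ are obtained from $y^n$ and $0$ with the same $S$ inputs. By \eqref{eq:se}, their distance is at most $\sqrt{\alpha_S}+o(1)$.

Hence, for all inputs, every sequence $x^S,\dots,x^{S+T}$ with defects at most $\varepsilon+o(1)$ and $\|x^S-\bar x^S\|\le r$ satisfies, for $n\le T$,
\begin{multline}\label{eq:block}
\|x^{S+n}-\bar x^{S+n}\|\le C\lambda^n\|x^S-\bar x^S\|\\
+\sqrt{\alpha_S}+C_T\varepsilon+o(1).
\end{multline}

Now take general weights. Apply Lemma~\ref{lem:transfer} to the configuration formed by $x^S,\dots,x^{S+T}\in[-1,1]^N$ and the $T+1$ trajectories that define $\bar x^S,\dots,\bar x^{S+T}$. It shows that \eqref{eq:block} holds for $W$ whenever the defects are at most $\varepsilon$ and $\|x^S-\bar x^S\|\le r/2$. This statement covers all inputs and all such vectors. On the same event, it therefore holds on every window $[t,t+T]$ with $t\ge S$.

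Put $\theta'=\min(r/2,\theta/(2C))$. Take $S$ large and $\varepsilon$ small so that $\sqrt{\alpha_S}+C_T\varepsilon\le\theta'/2$. If $\|x^t-\bar x^t\|\le\theta'$, then \eqref{eq:block} gives the same bound at time $t+T$, and the bound $(C+1)\theta'\le\theta$ in between. After decreasing $\varepsilon$, Lemma~\ref{lem:finite} for the pair $(z,0)$ gives $\|x^S-\bar x^S\|\le\theta'$. Induction concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Lemma~\ref{lem:finite} treats bounded times. Let $\Lambda<1$ and $t\ge S$. By Lemma~\ref{lem:tube}, each $\langle x_a^t,x_b^t\rangle$ is within $2\theta$ of $\langle\bar x_a^t,\bar x_b^t\rangle$. By Lemma~\ref{lem:finite} for the pair $(0,0)$, the latter is within $\theta$ of the RK restarted from zero at time $t-S$, simultaneously for all $t$ and all inputs. By the representation in Appendix~\ref{app:rk}, this restarted value is within $2\sqrt{\alpha_S}$ of $G^t_{ab}$. Take $\theta$ small and $S$ large.
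\end{proof}

\section{Technical results for non-Gaussian weights}\label{app:exact}

In the first two subsections, $W$ satisfies (W4) and $\Lambda<1$. Properties (P1) and (P2) involve unit vectors with unbounded entries, to which Lemma~\ref{lem:transfer} does not apply. We prove (P2) directly and then use it to reduce (P1) to bounded vectors.

\subsection{Perturbations on few neurons}

\begin{lemma}\label{lem:p2}
Property \textnormal{(P2)} holds.
\end{lemma}

\begin{proof}
We use induction on $t-s$. For $|I|\le\delta N$, let $W^I=(\Id-\Pi_I)W$. Let $D_n^I$ and $M_{t,s}^I$ be the matrices of the reservoir with weights $W^I$, started from $0$. They do not depend on the rows of $W$ indexed by $I$.

\emph{Step 1: deleting the rows changes little.} The trajectory of $W^I$ is a $2\sqrt\delta$-orbit for $W$. Use Lemma~\ref{lem:tube} at times $n\ge S$ and the Lipschitz bound at earlier times. For any $\zeta>0$ and small enough $\delta$, they show that w.h.p.\ the diagonal matrices
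\[
\Delta_n=D_n-D_n^I(\Id-\Pi_I)
\]
are $\zeta$-close to zero for all $n$ and all $I$. In particular, $\delta$ does not depend on $n$. The entries of $\Delta_n$ are bounded by $2\|f'\|_\infty$, and by $\sqrt\zeta$ outside a set $I_n$ of size at most $\zeta N$. Now
\[
(M_{t,s}-M^I_{t,s})\Pi_I=\sum_{n=s}^{t-1}M^I_{t,n+1}\,\Delta_n\,WM_{n,s}\Pi_I .
\]
The $n$-th term has norm at most
\[
C_T\big(\sqrt\zeta+\|\Pi_{I_n}WM_{n,s}\Pi_I\|\big).
\]
The induction hypothesis, applied to $I\cup I_n$, makes this arbitrarily small when $\zeta$ and $\delta$ are small, with choices that do not depend on $s$ or on the inputs. For $t=s$ the sum is empty. It remains to bound $\Pi_IWM^I_{t,s}\Pi_I$.

\emph{Step 2: the deleted rows are independent.} Truncate the variables $\sqrt NW_{jl}$ at a level $b$ and center them. This gives $W=W_1+W_2$, where the entries of $W_1$ are centered and bounded by $2b/\sqrt N$. Given $\eta'>0$, the theorem of \cite{ybk} shows that $\|W_2\|\le\eta'$ w.h.p.\ if $b$ is large.

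Fix unit vectors $w,w'$ supported on $I$, and put $y=M^I_{t,s}w$. Condition on $W_i$ and on the rows outside $I$. Hoeffding's inequality gives
\[
\mathbb P\big(|\langle w',W_1y\rangle|>\eta'\|y\|\big)\le2e^{-N\eta'^2/(8b^2)}.
\]
For $\delta$ small in terms of $\eta'$ and $b$, we can take a union bound over the $(81e/\delta)^{\delta N}$ choices of sets and net points used in Lemma~\ref{lem:gauss}. Since $\|y\|\le C_T$, w.h.p.\ $\|\Pi_IWM^I_{t,s}\Pi_I\|\le C_T\eta'$ for all $I$ of size $\lfloor\delta N\rfloor$. Together with Step 1, this proves (P2) for these sets, and hence for their subsets.
\end{proof}

\subsection{Arbitrary perturbations}

\begin{lemma}\label{lem:p1}
Property \textnormal{(P1)} holds.
\end{lemma}

\begin{proof}
Fix the inputs and a time window of length $T$. All times below lie in this window. Define the clipped tangent maps
\[
\Phi_n(v)=D_n\cl_R(Wv),\qquad \Phi_{t,s}=\Phi_{t-1}\circ\dots\circ\Phi_s .
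\]
Each $\Phi_n$ is $\mu$-Lipschitz and vanishes at $0$.

\emph{Step 1: bounded vectors.} For all large enough $R$, w.h.p.
\begin{equation}\label{eq:clipped}
\|\Phi_{t,s}(v)\|\le C\lambda^{t-s}
\end{equation}
for every $v$ with $\|v\|\le1+\mu$ and entries bounded by $R(1+\|f'\|_\infty)$. The constant $C$ depends neither on $T$ nor on $R$.

To see this, first take Gaussian weights and any $v$ with $\|v\|\le2+\mu$. At each step, clipping affects at most $C_TN/R^2$ coordinates. It amounts to shrinking the corresponding entries of $D_n$, so (P3) applies when $R$ is large. For general weights, apply Lemma~\ref{lem:transfer} to the configuration formed by the trajectory from $0$, the vector $v$, and its clipped iterates. All of these have bounded entries.

\emph{Step 2: vectors with small support.} Take $\eta>0$, and let $\delta$ be given by (P2). Let $w$ be a unit vector with at most $\delta N/2$ nonzero entries. For $R$ large in terms of $T$ and $\delta$, at most $\delta N/2$ entries of $WM_{n,s}w$ exceed $R$ in absolute value. By (P2), clipping changes this vector by at most $\eta$. Therefore
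\[
\|M_{t,s}w-\Phi_{t,s}(w)\|\le C_T\eta .
\]
If $t>s$, then $\Phi_{t,s}(w)=\Phi_{t,s+1}(\Phi_s(w))$, and \eqref{eq:clipped} applies to $v=\Phi_s(w)$. Choosing $\eta$ with $C_T\eta\le\lambda^T$, we obtain
\begin{equation}\label{eq:sparse}
\|M_{t,s}w\|\le C\lambda^{t-s}\|w\|
\end{equation}
for all $w$ with at most $\delta N/2$ nonzero entries.

\emph{Step 3: all vectors.} For a unit vector $v$, define
\begin{align*}
v_s&=\cl_Rv,& w_s&=v-v_s,\\
v_{n+1}&=\Phi_n(v_n),& w_{n+1}&=J_nv_n-v_{n+1}.
\end{align*}
Then
\[
M_{t,s}v=v_t+\sum_{n=s}^tM_{t,n}w_n .
\]
By \eqref{eq:clipped}, $\|v_n\|\le C\lambda^{n-s}$. Since $\|w_s\|\le1$ and $\|w_{n+1}\|\le\mu\|v_n\|$, we also have $\|w_n\|\le C\lambda^{n-s}$. For large $R$, each $w_n$ has at most $\delta N/2$ nonzero entries. Thus \eqref{eq:sparse} gives $\|M_{t,s}\|\le C(t-s+1)\lambda^{t-s}$, with $C$ independent of $T$. Using a smaller $\lambda$ absorbs the linear factor.
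\end{proof}

By Lemmas~\ref{lem:robust}, \ref{lem:p2} and \ref{lem:p1}, property (P4) holds for every law in (W4) when $\Lambda<1$.

\subsection{Proof of Proposition~\ref{prop:main}}

Take $\Lambda<\lambda^2<\rho$. In (P4), choose $T$ with $C\lambda^T\le\rho^{T/2}$, and let $r$ be the corresponding radius. Lemma~\ref{lem:tube} with $\theta=r$ provides $S$ and $\varepsilon$. Put $r_0=\varepsilon/\mu$.

A trajectory started within $r_0$ of $z_a$ becomes an $\varepsilon$-orbit from $z_a$ when its first point is replaced by $z_a$. So, w.h.p., any two such trajectories lie within $r$ of $\bar x^t$ for all $t\ge S$. Since (P4) covers all inputs, it applies around $\bar x^t$ for every such $t$. Hence
\begin{equation}\label{eq:final}
L^{t+T}\le\rho^TL^t\qquad\text{for all }t\ge S .
\end{equation}
Together with $L^{t+1}\le\mu^2L^t$, this gives \eqref{eq:stable}. None of the constants depends on the law of the generic pair.

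Conversely, suppose that the reservoir is stable at rate $\rho$. Every admissible $G^0$ is the second-moment matrix of a generic Gaussian pair. Let $N\to\infty$ in \eqref{eq:stable} at fixed $t$ and fixed inputs. Lemma~\ref{lem:finite} gives $\LL^t\le C\rho^t\LL^0$. So $\alpha_t\le C\rho^t$ and $\Lambda\le\rho$.

\subsection{Proof of Proposition~\ref{prop:global}}

Suppose that the reservoir with weights $W'$ is globally stable. Then $\Lambda<1$ by Proposition~\ref{prop:main}. For another law $W$ and $\rho\in(\Lambda,1)$, choose $T$ and $r$ as in the previous proof.

For large $S$, global stability of $W'$ gives, w.h.p., $\|x^S-\bar x^S\|\le r/2$ for all inputs and all $x^0\in[-1,1]^N$. By Lemma~\ref{lem:transfer}, the same holds for $W$ with $r$ in place of $r/2$. Every trajectory lies in $[-1,1]^N$ from time one on. Shifting time therefore gives $\|x^t-\bar x^t\|\le r$ for all $t\ge S+1$ and all initial states. So the inequality in \eqref{eq:final} holds for all pairs at these times, and \eqref{eq:stable} follows.

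\end{document}
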